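# A converse to gradient synchronization: limits of sliding-window correlation are signs unless the signals are locally white

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time-varying association between two curves is commonly measured by their Pearson correlation over a sliding rectangular window. For continuously differentiable curves with non-zero derivatives, Chen et al. (2024) showed that the small-window limit is the sign of the product of the derivatives, called gradient synchronization. We prove a converse that requires neither derivatives nor a stochastic model. For arbitrary square-integrable random signals, a limit in measure can differ from $-1$, $0$ and $1$ only where both signals are locally white. This means that the share of the window variance lying between the two halves of the window vanishes on average over scales. If both shares stay away from zero in measure, any limit is $\pm1$ and is the limiting synchronization of the empirical gradients. If one signal has positive Hölder or Sobolev smoothness, of any order, pointwise limits other than $-1,0,1$ occur only on a meagre set. These results follow from deterministic inequalities with non-explicit constants that do not depend on the signals. We also obtain a uniform risk lower bound for processes with stationary increments, bounded kurtosis and power-law scaling. For stationary Gaussian processes, we give a necessary and sufficient condition for convergence to a constant other than $-1,0,1$.

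**Keywords:** defect measure, dynamic functional connectivity, functional data analysis, instantaneous correlation, nonsense correlation, Pearson correlation

## 1 Introduction

When two signals are recorded on the same subject, one often wants to know how strongly they are associated at a given time. Functional data analysis offers several summaries of association over a whole time domain, including canonical correlation (Leurgans et al., 1993), dynamical correlation (Dubin & Müller, 2005) and singular correlation (Yang et al., 2011). The usual way to localize association is to compute a Pearson correlation over a short window and slide the window along the record.

This construction is central to the study of dynamic brain connectivity with functional magnetic resonance imaging (fMRI) (Chang & Glover, 2010; Hutchison et al., 2013). The resulting curve is commonly read as an estimate of a connection strength that varies in time. Leonardi and Van De Ville (2015) showed that it can fluctuate even for sinusoids with a fixed phase relation, and Hindriks et al. (2016) studied the difficulty of distinguishing its fluctuations from those of a stationary model.

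Chen et al. (2024, Theorem 1) identified the target of this construction for smooth curves. If $X$ and $Y$ are continuously differentiable and $X'(t)Y'(t)\neq0$, the correlation over a window shrinking to $t$ tends to $\operatorname{sign}\{X'(t)Y'(t)\}$. They based their gradient synchronization measures on this limit. Their proof concerns curves that are locally straight lines, so one might expect rougher signals to have a graded limit, such as $0.3$ at one time and $0.6$ at another. Is there such an instantaneous correlation?

For particular rough processes, the work on nonsense correlation that began with Yule (1926) gives a negative answer. The empirical correlation of independent random walks has a non-degenerate limit law (Phillips, 1986), whose variance was found by Ernst et al. (2017). Recent work treats self-similar Gaussian processes (Ernst et al., 2025), Ornstein–Uhlenbeck processes (Douissi et al., 2025) and rank correlations of random walks (Xie & Zhu, 2026). These results start from a specified model or scaling limit. We know of no earlier result that restricts the possible limits for arbitrary signals.

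We give such a result here. Call a correlation $\rho$ *intermediate* if $0<|\rho|<1$. Theorem 1 shows that no pair of signals can keep a stable intermediate correlation over many scales while displaying trends at a positive fraction of those scales. Consequently, an intermediate instantaneous correlation can exist only where both signals look like noise at most small scales (Theorem 2). When both signals retain local trends, gradient synchronization is the only possible limit. If even one signal has some fractional smoothness, an instantaneous correlation that exists everywhere and is continuous must be the constant $-1$, $0$ or $1$ (Theorem 3).

The proof passes to a weak limit and records the lost variance in a defect measure, as in DiPerna and Majda (1987). It then combines compactness with a stopping-time argument, in the manner of quantitative rectifiability (David & Semmes, 1993). The main new step is a rigidity property of limits that have the same correlation on every interval (Proposition 1).

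Section 2 gives the definitions and the main inequalities, and Section 3 derives their consequences for shrinking windows. Section 4 contains examples that delimit the results. Stationary models are treated in Section 5, and Section 6 is a discussion. The proofs of the theorems are in Section S1.

## 2 Sliding-window correlation and local trends

### 2.1 From segmented correlation to trend shares

Let $X$ and $Y$ be square-integrable functions. For an interval $J$ of length $|J|$, write $\bar X_J=|J|^{-1}\int_JX$ and

$$
V_X(J)=\frac1{|J|}\int_J(X-\bar X_J)^2,\qquad C(J)=\frac1{|J|}\int_J(X-\bar X_J)(Y-\bar Y_J),\qquad r(J)=\frac{C(J)}{\{V_X(J)V_Y(J)\}^{1/2}}.
$$

The sliding-window correlation is $r_h(t)=r(J_{t,h})$, where $J_{t,h}=[t-h/2,t+h/2]$.

**Definition 1** Let $J^-$ and $J^+$ be the left and right halves of $J$. The *standardized gradient* and the *trend share* of $X$ on $J$ are

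$$
G_X(J)=\frac{\bar X_{J^+}-\bar X_{J^-}}{2V_X(J)^{1/2}}\qquad\text{and}\qquad D_X(J)=G_X(J)^2 .
$$

We set $r(J)$ or $G_X(J)$ to zero if its denominator vanishes. The analysis of variance identity

$$
\tfrac12\{V_X(J^-)+V_X(J^+)\}=\{1-D_X(J)\}V_X(J) \tag{1}
$$

shows that $D_X(J)\in[0,1]$ is the fraction of the variance that lies between the halves. It equals $3/4$ for a non-constant linear function. It is small when the variance comes from rapid oscillations or brief bursts.

### 2.2 Stable windows

Let $\mathcal P_k(J)$ be the partition of $J$ into $2^k$ equal cells. For a function $f$ of intervals, put

$$
\mathcal A_kf(J)=2^{-k}\sum_{J'\in\mathcal P_k(J)}f(J').
$$

Thus $\mathcal A_kV_X(J)$ is the pooled within-cell variance. By (1), it is non-increasing in $k$.

**Definition 2** For $\eta\in(0,1/2)$ and an integer $L\ge1$, an interval $J$ is *$(\eta,L)$-stable* if $\eta\le|r(J)|\le1-\eta$ and $|r(J')-r(J)|\le1/L$ for every interval $J'$ that is a union of cells of $\mathcal P_L(J)$.

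Stability involves only finitely many windows. It is what one would observe if the sliding-window correlation had settled near an intermediate value.

**Theorem 1** For every $\eta\in(0,1/2)$ there is an integer $L=L(\eta)$ such that the following hold for all bounded intervals $I$, all $X,Y\in L^2(I)$ and all $N\ge1$.

(a) Let $p_k$ be the proportion of cells $J\in\mathcal P_k(I)$ that are $(\eta,L)$-stable and have $D_X(J)\ge\eta$. Then
$$\sum_{k=0}^{N-1}p_k\le\eta(N+L).$$

(b) If all cells of $\mathcal P_0(I),\dots,\mathcal P_{N-1}(I)$ are $(\eta,L)$-stable, then
$$\mathcal A_NV_X(I)\ge4^{-\eta(N+L)}V_X(I).$$

Any larger $L$ also works, so we take $L(\eta)\ge1/\eta$ throughout. For comparison with (b), the pooled variance of an $\alpha$-Hölder function is $O(4^{-\alpha N})$. A stable intermediate correlation therefore forces the smoothness exponent to be close to zero.

Theorem 1 also applies to equally spaced measurements, with or without noise. Regard the data as step functions. On windows made of whole steps, $r(J)$ is then the ordinary sample correlation.

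## 3 Asymptotic properties

Let $(X,Y)$ be a random element of $L^2[0,1]\times L^2[0,1]$, defined on a probability space $(\Omega,\mathbb P)$ and extended by zero outside $[0,1]$. Let $Q$ be the product of $\mathbb P$ and Lebesgue measure on $(0,1)$. Deterministic signals are a special case.

**Definition 3** Let $B\subset\Omega\times(0,1)$ be measurable. A measurable function $\rho$ is an *instantaneous correlation* on $B$ if $r_h\to\rho$ in $Q$-measure on $B$ as $h\to0$. The signal $X$ is *locally white* on $B$ if

$$
\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\int_BD_X(J_{t,2^{-k}})\,dQ=0 .
$$

The limit $\rho$ may be random and may vary arbitrarily in time. The mode of convergence is weaker than the almost sure convergence in Chen et al. (2024). For the last part of the next theorem we use the following assumption.

(A1) $\displaystyle\lim_{\epsilon\downarrow0}\limsup_{h\to0}Q\big[\min\{D_X(J_{t,h}),D_Y(J_{t,h})\}\le\epsilon\big]=0$.

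Assumption (A1) holds if both signals have non-zero derivatives almost everywhere. More generally, suppose that at almost every $t$ the rescaled increments of each signal converge in distribution in $L^2[-1/2,1/2]$ to a tangent process (Falconer, 2002) whose two half-means differ almost surely. Then (A1) follows from the continuous mapping theorem. This covers fractional Brownian motions with arbitrary indices and arbitrary dependence between them.

**Theorem 2** Suppose that $\rho$ is an instantaneous correlation on $B$.

(a) Both $X$ and $Y$ are locally white on $B\cap\{0<|\rho|<1\}$.

(b) On $B\cap\{\rho=0\}$, $D_X(J_{t,h})D_Y(J_{t,h})\to0$ in measure.

(c) If Assumption (A1) holds, then $|\rho|=1$ almost everywhere on $B$, and
$$\operatorname{sign}\{G_X(J_{t,h})G_Y(J_{t,h})\}\to\rho\quad\text{in measure on }B.$$

Parts (a) and (b) place no condition on the signals. Part (c) is the converse to Theorem 1 of Chen et al. (2024): whenever the limit exists, it is the synchronization of the empirical gradients.

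For a fixed pair of functions, a smoothness assumption on one of them gives a pointwise conclusion.

(A2) $\mathcal A_kV_X([0,1])=O(4^{-\alpha k})$ as $k\to\infty$, for some $\alpha>0$.

This holds for every function in a Hölder or $L^2$-Sobolev class of positive order, and for every function of bounded variation. Recall that a set is meagre if it is a countable union of nowhere dense sets.

**Theorem 3** Let $X,Y\in L^2[0,1]$, and suppose that $X$ satisfies (A2). Then the set of $t\in(0,1)$ at which $r_h(t)$ converges to an intermediate value is meagre. In particular, if $\lim_{h\to0}r_h(t)$ exists at every point of an open interval and is continuous there, then it is identically $-1$, identically $0$ or identically $1$ on that interval.

## 4 Examples

**Example 1 (smoothness cannot be dropped from Theorem 3).** Let $\theta$ be a Lipschitz function, and consider the continuous signals

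$$
X=\operatorname{Re}W,\qquad Y=\operatorname{Re}(e^{-i\theta}W),\qquad W(t)=\sum_{k\ge1}k^{-2}e^{i2^kt}. \tag{2}
$$

Take a window with $2^{-K-1}<h\le2^{-K}$. The terms with $k\le K$ vary by $O(K^{-2})$ over it, and $\theta$ varies by $O(h)$. Let $W_K$ be the sum of the remaining terms. Termwise integration shows that the window averages of $W_K$, $W_K^2$ and $|W_K|^2$ are $O(K^{-2})$, $O(K^{-4})$ and $K^{-3}/3+O(K^{-4})$, respectively. Hence $r_h(t)\to\cos\theta(t)$ uniformly. A graded instantaneous correlation can thus exist for signals with a logarithmic modulus of continuity.

**Example 2 (the meagre set can have positive measure).** Let $F\subset[0,1]$ be a closed nowhere dense set of positive measure that contains $0$ and $1$. Put $W=0$ on $F$, and put $W(t)=g\,\operatorname{dist}(t,F)^{1+i/g}$ on each gap of $F$ of length $g$. Define $X$ and $Y$ from $W$ as in (2), with $\theta$ constant. Both signals are Lipschitz.

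On any part of a gap that starts at one of its endpoints, direct integration gives $|\int W^2|\le5g\int|W|^2$. At a density point of $F$, the gaps that meet a shrinking window $J$ have lengths tending uniformly to zero. Therefore $|\int_JW^2|=o(\int_J|W|^2)$. The Cauchy–Schwarz inequality gives $|\int_JW|^2=o(|J|\int_J|W|^2)$, because $W$ vanishes on most of $J$. Hence $r_h(t)\to\cos\theta$ almost everywhere on $F$. Here local whiteness is caused by bursts.

**Example 3 (Theorem 1(a) has no single-window version).** Let $\rho=\cos\theta\in(0,1)$, and let $I$ be the interval on which $\sigma^2(t)=2t/\rho-t^2-1$ is non-negative. Define

$$
X_n(t)=2t+\sqrt2\,\sigma(t)\cos(nt),\qquad Y_n(t)=t^{-2}\{-1+\sqrt2\,\sigma(t)\cos(nt-\theta)\}.
$$

By the Riemann–Lebesgue lemma and elementary integration, their covariance matrix on any $[a,b]\subset I$ converges to

$$
\Big(\frac{a+b}{\rho}-ab-1\Big)\begin{pmatrix}1&\rho/(ab)\\ \rho/(ab)&1/(ab)^2\end{pmatrix}.
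$$

The limiting correlation is exactly $\rho$ on every window, yet $D_{X_n}(I)\to1/2$. A window can therefore be arbitrarily stable and still carry a strong trend. Theorem 1(a) says that this can happen at only a small fraction of the scales.

## 5 Application to stationary signal models

Stationary processes are the standard null models in connectivity studies (Hindriks et al., 2016). We first allow non-Gaussian processes with stationary increments. Write

$$
\gamma_X(h)=\mathbb E\{X(h)-X(0)\}^2,\qquad v_X(h)=\mathbb EV_X([0,h])=h^{-2}\int_0^h(h-u)\gamma_X(u)\,du .
$$

(A3) The process $(X,Y)$ on $\mathbb R$ is measurable, with locally square-integrable paths and jointly stationary increments. For some $K\ge1$ and all $h>0$, $0<v_X(h)<\infty$ and $\mathbb E\{X(h)-X(0)\}^4\le K\gamma_X(h)^2<\infty$.

No moments of $Y$, mixing conditions or scaling limits are required.

**Theorem 4** Given $\alpha>0$, $\eta\in(0,1/2)$ and $K$, there are an integer $L$ and a constant $c>0$ with the following property. Suppose that (A3) holds and that $v_X(2^{-N}h)\le4^{-\alpha N}v_X(h)$ for some $h>0$ and $N\ge L$. Then, whenever $\eta\le|\rho|\le1-\eta$,

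$$
\sup_{2^{-N-L}h\le s\le h}\mathbb E\,|r([0,s])-\rho|\ge c .
$$

In particular, under (A3), $r([0,s])$ cannot converge in probability to an intermediate constant as $s\to0$ if $\gamma_X(s)=O(s^\alpha)$ for some $\alpha>0$. It cannot do so as $s\to\infty$ if $\liminf_{s\to\infty}s^{-\alpha}v_X(s)>0$ for some $\alpha>0$.

The last statement extends Yule's phenomenon, for intermediate limits, to every process in this class whose variance grows at a power rate. For Gaussian processes we can characterize convergence to an intermediate constant exactly, and locate the threshold for the limit zero.

**Theorem 5** Let $(X,Y)$ be a centred, jointly stationary, mean-square continuous Gaussian process, with neither component constant in time. All limits below are as $h\to0$.

(a) For intermediate $\rho$, $r([0,h])\to\rho$ in probability if and only if
$$
\frac{v_X(h/2)}{v_X(h)}\to1,\qquad\frac{v_Y(h/2)}{v_Y(h)}\to1,\qquad\frac{\mathbb EC([0,h])}{\{v_X(h)v_Y(h)\}^{1/2}}\to\rho .
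$$

(b) Let $\alpha,\beta\in(0,1]$. If $\alpha+\beta>1$, $\gamma_X(h)=O(h^{2\alpha})$ and $\gamma_Y(h)=O(h^{2\beta})$, then $r([0,h])$ does not tend to zero in probability. If $\alpha+\beta<1$, there are independent processes satisfying these two bounds for which it does.

Thus, if both processes have smoothness exponents above the Brownian value $1/2$, the only possible constant limits are $\pm1$.

## 6 Discussion

### 6.1 Interpretation for connectivity studies

Gradient synchronization retains only a sign, which may look like a loss caused by assuming smooth curves. Theorem 2 shows that, for signals with local trends, no graded pathwise limit is available to be lost. A sliding-window correlation can settle at an intermediate value over a long range of scales only if, at most of these scales, the windows are dominated by much faster activity. This is a model-free counterpart of the recommendation of Leonardi and Van De Ville (2015) to use windows longer than the slowest wavelength in the data.

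The results concern the correlation of signal levels within one window. They do not preclude graded time-varying correlations obtained by pooling across subjects (Petersen et al., 2019) or across many small increments (Barndorff-Nielsen & Shephard, 2004). The population gradient synchronization of Chen et al. (2024) is also graded, because it averages signs.

### 6.2 Limitations

The constant $L(\eta)$ comes from compactness, so our bounds do not give numerical guidance for a scan of a given length. The proof uses the sharp endpoints of rectangular windows and does not cover tapers. The boundary case $\alpha+\beta=1$ in Theorem 5(b) is left open.

## S1 Proofs

### S1.1 Splitting a window

**Lemma 1** Split $J$ into a left interval $J_1$ and a right interval $J_2$, with relative lengths $\pi_1$ and $\pi_2$. Put $g_X=(\pi_1\pi_2)^{1/2}(\bar X_{J_2}-\bar X_{J_1})/V_X(J)^{1/2}$, with $g_X=0$ if $V_X(J)=0$, and define $g_Y$ likewise. Let $\epsilon=\max_i|r(J_i)-r(J)|$. If $r(J)\ge0$, then

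$$
\tfrac12r(J)(g_X^2+g_Y^2)-\epsilon\le g_Xg_Y\le r(J)+\epsilon .
$$

*Proof.* The claim is trivial if either variance on $J$ vanishes. Otherwise scale both variances to one. The analysis of covariance gives

$$r(J)=w_1r(J_1)+w_2r(J_2)+g_Xg_Y,\qquad w_i=\pi_i\{V_X(J_i)V_Y(J_i)\}^{1/2}.$$

The arithmetic–geometric mean inequality gives $0\le w_1+w_2\le1-(g_X^2+g_Y^2)/2$. Since $|g_Xg_Y-r(J)(1-w_1-w_2)|\le\epsilon$, both bounds follow. ∎

For equal halves, $g_X=G_X(J)$. Negative correlations are handled by replacing $Y$ with $-Y$.

### S1.2 Limits of stable windows

Throughout this subsection, $Z_n=(X_n,Y_n)^\top$ is a sequence of pairs for which $[0,1]$ is $(\eta,n)$-stable, with $n\to\infty$ through some set of integers. We standardize both components to have mean zero and variance one on $[0,1]$, and choose signs so that their correlation is positive. Along a subsequence:

- the correlation on $[0,1]$ tends to some $\rho\in(0,1)$;
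- $Z_n$ converges weakly in $L^2$ to some $m=(m_1,m_2)^\top$, with $\int_0^1m=0$;
- the matrix measures $(Z_n-m)(Z_n-m)^\top dt$ converge weakly on $[0,1]$ to a positive semidefinite matrix measure $\nu$.

Let $S$ be the density of the absolutely continuous part of $\nu$. Call a point *admissible* if it is $0$, $1$ or not an atom of $\nu$. For $a<b$, let $\bar m(a,b)$ be the average of $m$ on $[a,b]$, and put

$$
T(a,b)=\nu([a,b])+\int_a^b\{m-\bar m(a,b)\}\{m-\bar m(a,b)\}^\top dt .
$$

The diagonal entries of $T$ increase with the window and equal one on $[0,1]$.

Let $a<b$ be admissible, and let $a_n,b_n$ be the nearest multiples of $2^{-n}$. The covariance matrix of $Z_n$ on $[a_n,b_n]$ converges to $T(a,b)/(b-a)$, and its correlation converges to $\rho$ by stability. Hence

$$
T_{12}(a,b)=\rho\{T_{11}(a,b)T_{22}(a,b)\}^{1/2}. \tag{S1}
$$

Call $[a,b]$ *non-degenerate* if $T_{11}T_{22}>0$. For such a window and $s\in(a,b)$, put $d=\bar m(s,b)-\bar m(a,s)$. Passing to the limit in Lemma 1 gives

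$$
\rho\Big(\frac{d_1^2}{T_{11}}+\frac{d_2^2}{T_{22}}\Big)\le\frac{2d_1d_2}{(T_{11}T_{22})^{1/2}},\qquad\text{and hence}\qquad\frac{\rho\,|d_1|}{T_{11}^{1/2}}\le\frac{2|d_2|}{T_{22}^{1/2}}. \tag{S2}
$$

This setting is symmetric under time reversal and under exchange of the components.

We will twice use the following consequence of the Cauchy–Schwarz inequality. If $m_i$ equals a constant $x$ on $[a,c_0]$, and $c\ge c_0$, then

$$
T_{ii}(a,c)\ge\frac{c_0-a}{c-a}\int_{c_0}^c(m_i-x)^2 . \tag{S3}
$$

**Lemma 2** If $a<b$ are admissible and $[a,b]$ is degenerate, then $m$ is constant almost everywhere on $[a,b]$.

*Proof.* Suppose that $T_{22}(a,b)=0$. We may assume that $T_{22}(a,1)>0$, since otherwise we can replace $[a,b]$ by $[a,1]$ and reverse time. Let $c_0\ge b$ be the supremum of the admissible $c$ with $T_{22}(a,c)=0$. Then $m_2$ equals a constant $x$ on $[a,c_0]$. Choose admissible $c_j\downarrow c_0$ with $T_{22}(a,c_j)>0$, taking $c_j=1$ if $c_0=1$.

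Fix $s\in(a,c_0)$ and split $[a,c_j]$ at $s$. Then

$$
d_2^2\le\frac{c_j-c_0}{(c_j-s)^2}\int_{c_0}^{c_j}(m_2-x)^2 ,
$$

so $d_2^2/T_{22}(a,c_j)\to0$ by (S3). If $T_{11}(a,c_j)=0$, then $d_1=0$. Otherwise we use (S2) and $T_{11}\le1$. In either case $d_1\to0$. Thus $\bar m_1(a,s)=\bar m_1(s,c_0)$ for every $s\in(a,c_0)$, so $m_1$ is also constant on $[a,c_0]$. ∎

The next proposition is the key step. It says that if any trend survives in the limit, then unresolved variance is present at almost every time.

**Proposition 1** If $m$ is not zero almost everywhere, then $S(t)\neq0$ for almost every $t$.

*Proof.* Let $E$ be the set of $t\in(0,1)$ that are Lebesgue points of $m$ and $mm^\top$ and at which $t\mapsto\nu([0,t])$ has derivative zero. Up to a null set, $E=\{S=0\}$, and all points of $E$ are admissible. We assume that $E$ has positive measure and show that $m=0$.

For $a<b$, write $\tau=b-a$, $u=m(b)-\bar m(a,b)$ and $v=m(a)-\bar m(a,b)$. When the endpoint being differentiated lies in $E$,

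$$
\partial_b\bar m=u/\tau,\qquad\partial_bT=uu^\top,\qquad\partial_a\bar m=-v/\tau,\qquad\partial_aT=-vv^\top. \tag{S4}
$$

Identities that hold at admissible endpoints can be differentiated, because admissible points are dense.

*Step 1: an algebraic constraint.* Let $[a,b]$ be non-degenerate, with $a$ admissible and $b\in E$. Logarithmic differentiation of (S1) in $b$ gives

$$
\frac{2u_1u_2}{T_{12}}-\frac{u_1^2}{T_{11}}-\frac{u_2^2}{T_{22}}=0. \tag{S5}
$$

Let $\kappa>1$ solve $\kappa+1/\kappa=2/\rho$. By (S1), equation (S5) says that

$$
u_2T_{22}^{-1/2}=p\,u_1T_{11}^{-1/2}\quad\text{for some }p\in\{\kappa,1/\kappa\}. \tag{S6}
$$

Suppose that also $a\in E$. Then $v$ satisfies the same relation, with a factor $q\in\{\kappa,1/\kappa\}$. Differentiate (S5) in $a$, using $\partial_au=v/\tau$, and put $w=\tau u_1v_1/T_{11}$. After multiplying by $\tau^2$ we obtain

$$
2w\Big(\frac{p+q}{\rho}-1-pq\Big)+w^2\Big(\frac{2pq}{\rho^2}-1-p^2q^2\Big)=0 .
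$$

For $q=p$, the left side equals $-(1-p^2)^2w^2/2$. For $q=1/p$, it equals $2(\rho^{-2}-1)w(w+2)$. Therefore $w\in\{0,-2\}$. By (S6) and its analogue for $v$, the case $w=0$ implies $u=0$ or $v=0$.

*Step 2: the case $w=-2$ occurs only on a null set.* Let $H$ be the set of non-degenerate pairs $a<b$ in $E$ with $w=-2$. Put $\Sigma=T_{11}/\tau$. On $H$ we have $u_1v_1=-2\Sigma\ne0$.

For fixed $a$, the identity $m_1(b)=\bar m_1-2\Sigma/v_1$ holds on the section $\{b:(a,b)\in H\}$. Its right side is differentiable in $b$ at each point of the section. So $m_1$ has an approximate derivative $\dot m_1(b)$ at every density point of the section, and this number depends only on $b$. The same holds with $a$ and $b$ exchanged.

By (S4), $\partial_b\Sigma=(u_1^2-\Sigma)/\tau$ and $\partial_a\Sigma=(\Sigma-v_1^2)/\tau$. Differentiating $u_1v_1=-2\Sigma$ along the two sections gives, for almost every $(a,b)\in H$,

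$$
\tau\,\dot m_1(b)\,v_1=-u_1^2,\qquad\tau\,\dot m_1(a)\,u_1=v_1^2. \tag{S7}
$$

Multiplying these identities gives

$$\tau^2\dot m_1(a)\dot m_1(b)=-u_1v_1 .$$

By Fubini's theorem and the Lebesgue density theorem, at almost every point of $H$ we may differentiate the second identity of (S7) in $b$, along the set where it holds. Since $\partial_b(\tau u_1)=\tau\dot m_1(b)$ and $\partial_bv_1=-u_1/\tau$, this gives

$$\tau^2\dot m_1(a)\dot m_1(b)=-2u_1v_1 .$$

The last two displays contradict $u_1v_1\ne0$. Hence $H$ has planar measure zero.

*Step 3: the trend vanishes.* For a degenerate pair in $E$, Lemma 2 gives $u=v=0$. So $u=0$ or $v=0$ for almost every pair in $E$.

Let $A(t)=\int_0^tm$. By Fubini's theorem, there are a point $e\in E$ and a set $E'\subset E$ of positive measure such that every chord of $A$ between $e$ and a point of $E'$ has slope $m(e)$. Thus $A$ agrees on $E'$ with an affine function $A_0$. After discarding isolated points, $m$ equals the slope of $A_0$ on $E'$.

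Suppose that $z=A(a)-A_0(a)\neq0$ for some admissible $a$. Reversing time if necessary, we may assume that $E'\cap(a,1)$ has positive measure. For $b$ in this set, $u=z/\tau\ne0$, so $[a,b]$ is non-degenerate by Lemma 2. By (S6), $z_1z_2\ne0$, and the ratio

$$T_{22}(a,b)/T_{11}(a,b)=z_2^2/(p^2z_1^2)$$

takes at most two values. It is therefore constant on an uncountable set of such $b$, and its derivative vanishes at the non-isolated points of that set. But by (S4) and (S6), its logarithmic derivative is $(p^2-1)u_1^2/T_{11}\ne0$. This is a contradiction.

Hence $A=A_0$ everywhere. Since $A(0)=A(1)=0$, it follows that $m=0$. ∎

**Lemma 3** (a) If $m\ne0$, then $\lim_{k\to\infty}\limsup_{n}\mathcal A_kD_{X_n}([0,1])=0$.

(b) Whether or not $m=0$, we have $\nu_{11}([0,1])>0$.

*Proof.* (a) Let $J_k(t)$ be the cell of $\mathcal P_k([0,1])$ that contains $t$. For a fixed cell $J$, the half-means of $X_n$ converge to those of $m_1$, and

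$$\liminf_nV_{X_n}(J)\ge|J|^{-1}\int_JS_{11}.$$

By the Lebesgue differentiation theorem, $\limsup_nD_{X_n}(J_k(t))\to0$ as $k\to\infty$, for almost every $t$ with $S_{11}(t)>0$. The same holds for $Y_n$ where $S_{22}(t)>0$. By Proposition 1, one of these two cases applies at almost every $t$. Lemma 1 and stability give, for each fixed cell $J$,

$$
\rho\limsup_nD_{X_n}(J)\le2\limsup_n\{D_{X_n}(J)D_{Y_n}(J)\}^{1/2}.
$$

Thus $\limsup_nD_{X_n}(J_k(t))\to0$ almost everywhere. Dominated convergence proves (a).

(b) Suppose that $\nu_{11}=0$. Then $\nu_{12}=0$ and $\int_0^1m_1^2=1$, so $S_{22}>0$ almost everywhere by Proposition 1. If $m_1$ is not constant on an admissible window $[a,b]$, then (S1) and the Cauchy–Schwarz inequality give

$$
\rho^2\int_a^bS_{22}\le\rho^2T_{22}=T_{12}^2/T_{11}\le\int_a^b(m_2-\bar m_2)^2 .
$$

By Lebesgue differentiation, this inequality fails on all sufficiently short intervals around almost every point. So $m_1$ equals a constant $x$ on some interval. Take a maximal such interval. It is not all of $[0,1]$, so after a time reversal its right endpoint $c_0$ is less than one.

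Fix an admissible $a$ in its interior, and let $c\downarrow c_0$ through admissible points. By maximality, $e_c=\int_{c_0}^c(m_1-x)^2>0$. Moreover,

$$
T_{12}(a,c)^2\le e_c\int_{c_0}^c\{m_2-\bar m_2(a,c)\}^2=o(e_c).
$$

Together with (S3) and (S1), this gives $T_{22}(a,c)\to0$. But $T_{22}(a,c)\ge\int_a^{c_0}S_{22}>0$, a contradiction. ∎

### S1.3 Proof of Theorem 1

We claim that there is an $L$ such that, for all signals, every $(\eta,L)$-stable interval $J$ has the following two properties.

(i) If $D_X(J)\ge\eta$, then $\sum_{k<\ell}\mathcal A_kD_X(J)\le\eta^2\ell$ for some $\ell\in\{1,\dots,L\}$.

(ii) $\mathcal A_\ell V_X(J)\ge4^{-\eta\ell}V_X(J)$ for some $\ell\in\{1,\dots,L\}$.

Otherwise, one of the two properties fails with $L=n$ for infinitely many $n$. Rescale the counterexamples to $[0,1]$ and pass to a limit as in Section S1.2.

If (i) fails, then $D_{X_n}([0,1])\ge\eta$ implies $m\ne0$. By Lemma 3(a), the inequality in (i) then holds for one fixed large $\ell$ and all large $n$. This is a contradiction.

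If (ii) fails, note that for each fixed $\ell$,

$$
\lim_n\mathcal A_\ell V_{X_n}([0,1])\ge1-\int_0^1m_1^2=\nu_{11}([0,1]).
$$

The right side is positive by Lemma 3(b), so it exceeds $4^{-\eta\ell}$ for a large fixed $\ell$. This is again a contradiction, and the claim is proved.

For part (a), let $f(J)$ be the indicator that $J$ is $(\eta,L)$-stable with $D_X(J)\ge\eta$. Every interval $J$ has some $\ell\le L$ with $\sum_{k<\ell}\mathcal A_kf(J)\le\eta\ell$. Indeed, take $\ell=1$ if $f(J)=0$, and otherwise use (i) and $f\le D_X/\eta$.

Put $F_N=\sum_{k<N}\mathcal A_kf$. We show that $F_N(J)\le\eta(N+L)$ for all $J$, by induction on $N$. If $N\le\ell$, then $F_N(J)\le\eta L$. If $N>\ell$, then

$$
F_N(J)=F_\ell(J)+\mathcal A_\ell F_{N-\ell}(J)\le\eta\ell+\eta(N-\ell+L).
$$

For part (b), take $\ell$ from (ii) with $J=I$. If $N\le\ell$, monotonicity gives $\mathcal A_NV_X(I)\ge4^{-\eta L}V_X(I)$. If $N>\ell$, apply the induction hypothesis to each cell of $\mathcal P_\ell(I)$ to obtain

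$$
\mathcal A_NV_X(I)\ge4^{-\eta(N-\ell+L)}\mathcal A_\ell V_X(I)\ge4^{-\eta(N+L)}V_X(I).\qquad∎
$$

### S1.4 Proof of Theorem 2

For fixed real $c$ and fixed $c'>0$, we have

$$
r(J_{t+ch,\,c'h})\to\rho(t)\quad\text{in measure on }B. \tag{S8}
$$

This follows from the hypothesis and the continuity of translation in $L^1$, applied to $1_B$ and $\rho1_B$.

(a) Fix $\eta\in(0,1/4)$, let $L=L(\eta)$, and put $B_\eta=B\cap\{2\eta\le|\rho|\le1-2\eta\}$. Stability involves finitely many windows. By (S8), the measure of the set of points in $B_\eta$ at which $J_{t,h}$ is not $(\eta,L)$-stable therefore tends to zero.

Apply Theorem 1(a) to $I=[s,s+1]$ and integrate over $s\in[-1,1]$. As $s$ varies, the centre of each cell sweeps out all of $[0,1]$. With $f$ as in Section S1.3, we obtain

$$
\sum_{k<N}\int_0^1f(J_{t,2^{-k}})\,dt\le2\eta(N+L).
$$

On stable windows, $D_X\le\eta+f$. Hence

$$
\limsup_{N\to\infty}\frac1N\sum_{k<N}\int_{B_\eta}D_X(J_{t,2^{-k}})\,dQ\le3\eta .
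$$

As $\eta\downarrow0$, the sets $B_\eta$ increase to $B\cap\{0<|\rho|<1\}$. This proves the claim for $X$, and the claim for $Y$ follows by symmetry.

(b) Lemma 1 gives $|G_XG_Y|\le|r|+\epsilon$, and $\epsilon\to0$ in measure on $B$ by (S8).

(c) Under (A1), the conclusions of (a) and (b) can hold only on null sets. So $|\rho|=1$ almost everywhere on $B$. Lemma 1, applied to $(X,\rho Y)$, and (S8) give

$$\rho\,G_XG_Y\ge(D_X+D_Y)/2-o(1)\quad\text{in measure on }B.$$

By (A1), the left side is positive outside a set whose measure tends to zero. ∎

### S1.5 Proof of Theorem 3

Consider rational $\eta<\min(\alpha,1/4)$, rational $\rho_0$ with $2\eta\le|\rho_0|\le1-2\eta$, and rational $h_0>0$. With $L=L(\eta)$, let

$$
F=\{t\in(0,1):|r_h(t)-\rho_0|\le1/(2L)\text{ for all }h\le h_0\}.
$$

These countably many sets cover all points with an intermediate limit. It suffices to show that each is nowhere dense.

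Suppose that $F$ is dense in an open interval $U$. Neither signal is constant on a subinterval of $U$, since that would give $r_h(t)=0$ at some point of $F$. So $r(J)$ is continuous in the endpoints of $J\subset U$. It follows that $|r(J)-\rho_0|\le1/(2L)$ for all $J\subset U$ of length at most $h_0$.

Choose a dyadic cell $I\subset U$ of length at most $h_0$. All its subintervals are $(\eta,L)$-stable, and $V_X(I)>0$. Theorem 1(b) bounds $\mathcal A_NV_X(I)$ below by a positive multiple of $4^{-\eta N}$. Assumption (A2) bounds it above by a multiple of $4^{-\alpha N}$. This is impossible, since $\eta<\alpha$.

For the last assertion, Baire's theorem shows that the limit lies in $\{-1,0,1\}$ on a dense set. By continuity it is constant. ∎

### S1.6 Proof of Theorem 4

Put $\delta_X(s)=1-v_X(s/2)/v_X(s)$. By (1) and stationarity of the increments,

$$
\delta_X(s)v_X(s)=\mathbb E\{D_X([0,s])V_X([0,s])\}. \tag{S9}
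$$

Since $\gamma_X(2u)\le4\gamma_X(u)$, we have $v_X(s)\le4v_X(s/2)$. Thus $0\le\delta_X\le3/4$. On this range, convexity gives $1-\delta\ge4^{-4\delta/3}$. The scaling hypothesis therefore implies

$$N^{-1}\sum_{k<N}\delta_X(2^{-k}h)\ge3\alpha/4 .$$

Write $V_X([0,s])=(2s^2)^{-1}\int_0^s\int_0^s\{X(t)-X(t')\}^2\,dt\,dt'$. Minkowski's inequality and (A3) give $\mathbb EV_X([0,s])^2\le Kv_X(s)^2$. Applying the Cauchy–Schwarz inequality to (S9), and using $D_X^2\le D_X$, we get $\mathbb ED_X([0,s])\ge\delta_X(s)^2/K$. Hence

$$
N^{-1}\sum_{k<N}\mathbb ED_X([0,2^{-k}h])\ge\alpha^2/(2K).
$$

Let $\eta'=\min\{\eta/2,\alpha^2/(8K)\}$ and $L=L(\eta')$. Apply Theorem 1(a) with $\eta'$ on $I=[0,h]$. For $N\ge L$ it gives $N^{-1}\sum_{k<N}\mathbb Ep_k\le2\eta'$. By stationarity of the increments,

$$
\mathbb ED_X([0,2^{-k}h])\le\eta'+\mathbb Ep_k+\mathbb P\{[0,2^{-k}h]\text{ is not }(\eta',L)\text{-stable}\}.
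$$

So the last probability is at least $\eta'$ for some $k<N$.

On that event, one of the at most $4^L$ windows in Definition 2 has correlation further than $1/(2L)$ from $\rho$. These windows have lengths in $[2^{-N-L}h,h]$. A union bound proves the inequality with $c=\eta'4^{-L}/(2L)$.

For the statement about $s\to0$, fix an arbitrarily small $h$ and take $N$ large. For $s\to\infty$, fix an arbitrarily large $h_0$ and take $h=2^Nh_0$ with $N$ large. In both cases the scaling hypothesis holds with exponent $\alpha/4$. ∎

### S1.7 Proof of Theorem 5

We write $\lesssim$ for inequality up to a constant factor. Let $F_X$ be the spectral measure of $X$. Direct calculation gives

$$
v_X(h)\asymp\int\min(1,\lambda^2h^2)\,dF_X,\qquad v_X(h)-v_X(h/2)=\int\frac{\sin^4(\lambda h/4)}{(\lambda h/4)^2}\,dF_X\gtrsim\int_{|\lambda|\le2/h}\lambda^2h^2\,dF_X. \tag{S10}
$$

In particular, $v_X(s)\lesssim v_X(h)$ and $\gamma_X(s)\lesssim v_X(h)$ for $s\le h$.

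The covariance operator of $X(h\,\cdot)-\bar X_{[0,h]}$ on $L^2[0,1]$ has trace $v_X(h)$. Let $\Lambda_X(h)$ be its largest eigenvalue. This is the supremum of $\int|\hat\phi(\lambda h)|^2dF_X$ over functions $\phi$ on $[0,1]$ with mean zero and unit norm, where $\hat\phi$ is the Fourier transform. Such functions satisfy $|\hat\phi(\lambda)|\le|\lambda|$. By Sobolev's inequality and Plancherel's theorem, they also satisfy $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\hat\phi|^2\lesssim1$. Therefore

$$
\Lambda_X(h)\lesssim\int_{|\lambda|\le1/h}\lambda^2h^2\,dF_X+\sup_{x\ge1/h}F_X([x,x+1/h]). \tag{S11}
$$

The squared norm of a centred Gaussian element has variance at most twice the product of the trace and the largest eigenvalue of its covariance. So $\Lambda_X=o(v_X)$ implies $V_X/v_X\to1$ in probability.

*Part (a), sufficiency.* Suppose that $\delta_X(h)\to0$. By (S10), the first term of (S11) is $o\{v_X(h)\}$. For the second, uniformly in $x\ge1/h$,

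$$F_X([x,x+1/h])\le F_X([x,2x])\lesssim\delta_X(1/x)v_X(1/x)=o\{v_X(h)\}.$$

Thus $\Lambda_X=o(v_X)$, and likewise for $Y$. Apply the variance bound to $X/v_X^{1/2}$, to $Y/v_Y^{1/2}$ and to their sum. It gives

$$
r([0,h])-\frac{\mathbb EC([0,h])}{\{v_X(h)v_Y(h)\}^{1/2}}\to0\quad\text{in probability}. \tag{S12}
$$

*Part (a), necessity.* By (S12) and symmetry, it suffices to show that $\delta_X(h)\to0$. Suppose instead that $\delta_n=\delta_X(h_n)\ge\delta>0$ along a sequence $h_n\to0$.

On $[0,1]$, define $X_n=X(h_n\cdot)/v_X(h_n)^{1/2}$ and $Z_n=(X_n,Y(h_n\cdot))$. Let $\psi$ equal $-1$ on the left half of $[0,1]$ and $1$ on the right half. By (S9), $\xi_n=\delta_n^{-1/2}\int\psi X_n$ is standard normal. Put $f_n(t)=\mathbb E\{\xi_nZ_n(t)\}$. Its first component is

$$
f_{n1}(t)=-\frac1{2\delta_n^{1/2}}\int_0^1\psi(u)\frac{\gamma_X(h_n|t-u|)}{v_X(h_n)}\,du .
$$

This is the convolution of a step function with a uniformly bounded function. So it is Lipschitz with a constant $M$ independent of $n$. Also $\int\psi f_{n1}=\delta_n^{1/2}$, so its variance on $[0,1]$ is at least $\delta$.

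Fix $\eta\in(0,1/4)$ with $2\eta\le|\rho|\le1-2\eta$, let $L=L(\eta)$, and fix $N$ and $s>0$. By stationarity and the assumed convergence, $Z_n$ satisfies the hypothesis of Theorem 1(b) with probability tending to one. The law of $Z_n+sf_n$ has density $\exp(s\xi_n-s^2/2)$ with respect to that of $Z_n$, and this density is bounded in $L^2$. So $Z_n+sf_n$ also satisfies the hypothesis with probability tending to one.

By Markov's inequality, $V_{X_n}([0,1])\le2$ with probability at least $1/2$. On the intersection of these two events, Theorem 1(b) gives

$$
4+2s^2M^24^{-N}\ge\mathcal A_NV_{X_n+sf_{n1}}([0,1])\ge4^{-\eta(N+L)}(s^2\delta/2-2).
$$

The outer inequality is deterministic and holds for all $s$ and $N$. Dividing by $s^2$, and letting first $s\to\infty$ and then $N\to\infty$, gives a contradiction.

*Part (b), the case $\alpha+\beta>1$.* If $r([0,h])\to0$ in probability, Lemma 1 gives $G_XG_Y\to0$ in probability on $[0,h]$. Now $G_X=\delta_X^{1/2}\xi/(V_X/v_X)^{1/2}$, where $\xi$ is standard normal and $V_X/v_X$ has mean one. The same holds for $Y$. Hence $\min(\delta_X,\delta_Y)\to0$.

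Since both $\delta_X$ and $\delta_Y$ are at most $3/4$, it follows that $(1-\delta_X)(1-\delta_Y)\ge1/4-o(1)$. Therefore

$$v_X(2^{-k})v_Y(2^{-k})\ge4^{-k-o(k)}.$$

This contradicts the assumed upper bound $O(4^{-(\alpha+\beta)k})$.

*Part (b), the case $\alpha+\beta<1$.* Choose $\epsilon>0$ with $\alpha+\beta+4\epsilon<1$, and put $\lambda_x=\exp(x^2)$. For each integer $k\ge1$, let $F_X$ spread mass $\lambda_k^{-2\alpha}$ uniformly over $\lambda_k\le|\lambda|\le2\lambda_k$. Define $F_Y$ in the same way, with exponent $\beta$ and frequencies $\lambda_{k+\alpha+2\epsilon}$. Take $X$ and $Y$ independent. Summing over the blocks gives $\gamma_X(h)=O(h^{2\alpha})$ and $\gamma_Y(h)=O(h^{2\beta})$.

Write $1/h=\lambda_{k+x}$. If $x\in[\alpha+\epsilon,1-\epsilon]$, then $v_X(h)\gtrsim\lambda_{k+1}^{-2\alpha}$, and (S11) gives

$$
\frac{\Lambda_X(h)}{v_X(h)}\lesssim\frac{\lambda_k^{2-2\alpha}\lambda_{k+1}^{2\alpha}}{\lambda_{k+x}^2}+\frac{\lambda_{k+x}}{\lambda_{k+1}}\lesssim e^{-2\epsilon k}.
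$$

The same calculation applies to $Y$ when $x\in[\alpha+\beta+3\epsilon,\,1+\alpha+\epsilon]$. These two ranges cover all values of $x$ modulo one. Hence $\min(\Lambda_X/v_X,\Lambda_Y/v_Y)\to0$.

By independence, $\mathbb E(C^2\mid Y)\le\Lambda_XV_Y$. Along any sequence with $\Lambda_X/v_X\to0$, we also have $V_X/v_X\to1$, and so $r^2=O_P(\Lambda_X/v_X)$. The symmetric statement holds for $Y$. Therefore $r([0,h])\to0$ in probability. ∎

## References

Barndorff-Nielsen O. E., & Shephard N. (2004). Econometric analysis of realized covariation: High frequency based covariance, regression, and correlation in financial economics. *Econometrica*, 72, 885–925.

Chang C., & Glover G. H. (2010). Time-frequency dynamics of resting-state brain connectivity measured with fMRI. *NeuroImage*, 50, 81–98.

Chen Y., Lin S.-C., Zhou Y., Carmichael O., Müller H.-G., & Wang J.-L. (2024). Gradient synchronization for multivariate functional data, with application to brain connectivity. *Journal of the Royal Statistical Society Series B*, 86, 694–713.

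David G., & Semmes S. (1993). *Analysis of and on uniformly rectifiable sets*. American Mathematical Society.

DiPerna R. J., & Majda A. J. (1987). Oscillations and concentrations in weak solutions of the incompressible fluid equations. *Communications in Mathematical Physics*, 108, 667–689.

Douissi S., Ernst P., & Viens F. (2025). Asymptotics of Yule's nonsense correlation for Ornstein-Uhlenbeck paths: The correlated case. arXiv:2504.17175.

Dubin J., & Müller H.-G. (2005). Dynamical correlation for multivariate longitudinal data. *Journal of the American Statistical Association*, 100, 872–881.

Ernst P. A., Shepp L. A., & Wyner A. J. (2017). Yule's "nonsense correlation" solved! *The Annals of Statistics*, 45, 1789–1809.

Ernst P. A., Viens F. G., & Yan S. (2025). Tests of independence for pairs of paths of non-stationary Gaussian processes. arXiv:2510.23563.

Falconer K. J. (2002). Tangent fields and the local structure of random fields. *Journal of Theoretical Probability*, 15, 731–750.

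Hindriks R., Adhikari M. H., Murayama Y., Ganzetti M., Mantini D., Logothetis N. K., & Deco G. (2016). Can sliding-window correlations reveal dynamic functional connectivity in resting-state fMRI? *NeuroImage*, 127, 242–256.

Hutchison R. M., et al. (2013). Dynamic functional connectivity: Promise, issues, and interpretations. *NeuroImage*, 80, 360–378.

Leonardi N., & Van De Ville D. (2015). On spurious and real fluctuations of dynamic functional connectivity during rest. *NeuroImage*, 104, 430–436.

Leurgans S. E., Moyeed R. A., & Silverman B. W. (1993). Canonical correlation analysis when the data are curves. *Journal of the Royal Statistical Society Series B*, 55, 725–740.

Petersen A., Deoni S., & Müller H.-G. (2019). Fréchet estimation of time-varying covariance matrices from sparse data, with application to the regional co-evolution of myelination in the developing brain. *The Annals of Applied Statistics*, 13, 393–419.

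Phillips P. C. B. (1986). Understanding spurious regressions in econometrics. *Journal of Econometrics*, 33, 311–340.

Xie Z., & Zhu L. (2026). Nonsense rank correlations between independent random walks. arXiv:2611.20572.

Yang W., Müller H.-G., & Stadtmüller U. (2011). Functional singular component analysis. *Journal of the Royal Statistical Society Series B*, 73, 303–324.

Yule G. U. (1926). Why do we sometimes get nonsense-correlations between time-series? *Journal of the Royal Statistical Society*, 89, 1–63.
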